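# Polynomial-Time Guarantees for Tempered Geodesic MCMC at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birdal, Şimşekli, Eken and Ilic bounded the optimization error of tempered geodesic MCMC (TG-MCMC) by $O(\beta/(Nh)+h/\beta+1/\beta)$. Their bound requires a small inverse temperature $\beta$, has unspecified constants, and assumes a Lipschitz gradient, which the pose graph potential does not have. We analyze the same algorithm, with large friction, on the pose graph potential itself. At every $\beta$ and from any starting poses, the burn-in is polynomial. The remaining error for $n$ poses is of the optimal order $n/\beta$, plus a spectral defect of the data. The defect vanishes when the dual certificate has condition number below $3/2$. In that case we obtain the error $O(n/\beta)+\mathrm{poly}(n)\log^2(2+\beta)/N$ for all $\beta\ge1$.

## 1 Introduction

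Pose graph optimization recovers $n$ camera poses from noisy relative motions. Birdal et al. [1] model rotations by Bingham distributions and translations by Gaussians. They minimize the negative log-posterior $U$ with TG-MCMC, a kinetic Langevin scheme on $(\mathbb S^3)^n\times\mathbb R^{3n}$. For step size $h$, $\hat U_N=\frac1N\sum_{k=1}^NU(x_k)$ and $U^\star=\min U$, their main theorem states that

$$\mathbb E\hat U_N-U^\star=O\big(\beta/(Nh)+h/\beta+1/\beta\big)\qquad\text{for small enough }\beta. \tag{1}$$

Optimization needs large $\beta$, which (1) excludes. The constants come from an assumed bound on a Poisson equation. The assumed Lipschitz gradient also fails, because the Hessian in the rotations grows with the translations.

Later theory takes two routes. General non-convex bounds, in Euclidean space [2, 3] or on manifolds [4, 5], depend on mixing rates that can be exponentially small. Polynomial bounds were proved by Li and Erdogdu [6] on products of spheres, and by Capel et al. [7] on compact manifolds in continuous time. These exclude spurious local minima and require $\beta$ to be polynomially large in the dimension. Their running time is polynomial in $\beta$.

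Our hypotheses are modelled on the condition-number criteria for relaxed synchronization problems [8, 9, 10]. Those criteria concern critical points. For $\beta$ of order one, the iterates have excess energy of order $n$, so information about critical points is not enough. We prove an inequality for the Gibbs measure instead.

The contributions are:

- A bound for every pose graph and every $\beta$, with polynomial burn-in, thermal error $O(n/\beta)$ and an explicit defect. It assumes nothing about mixing or local minima.
- At low temperature and zero defect, the replacement of $\beta/(Nh)$ by $\log^2\beta/(Nh)$, with a step size independent of $\beta$ and a last-iterate bound.
- Examples with small defect, and a lower bound showing that the low-temperature result fails beyond condition number $3/2$.

These results concern TG-MCMC. Instances with zero defect can also be solved by semidefinite programming [11].

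## 2 Preliminaries and Technical Background

**Notation:** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

**The manifold:** $\mathcal X=(\mathbb S^3)^n\times\mathbb R^{3n}$ is a group under quaternion multiplication and vector addition. Its metric is bi-invariant, and its geodesics are $s\mapsto x\exp(su)$ with $u\in\mathbb R^{6n}$. Gradients on $\mathcal X$ are identified with vectors in $\mathbb R^{6n}$ by left translation.

**Quaternions and rotations:** The rotation matrices satisfy $\operatorname{tr}(R(q)^\top R(q'))=4(q^\top q')^2-1$. Hence $R(q)/2$ is the image of $qq^\top-I/4$ under a linear isometry from the traceless symmetric $4\times4$ matrices onto $\mathbb R^{3\times3}$.

## 3 The Model

We use the model of [1] with a uniform prior on rotations. For $x=(q,t)$ and $R_i=R(q_i)$,

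$$U(x)=\sum_{(i,j)\in E}\Big[\phi_{ij}(q_j\bar q_i)+\frac{|r_{ij}|^2}{2\sigma^2}\Big]+\frac{|t|^2}{2\sigma_p^2},\qquad r_{ij}=t_{ij}-t_j+R_jR_i^\top t_i .$$

Each Bingham term $\phi_{ij}$ is a quadratic form on $\mathbb R^4$. With isotropic concentration $\lambda$, it equals $\frac\lambda8|R_{ij}-R_jR_i^\top|^2$.

**Eliminating the translations:** In the variables $R_i^\top t_i$, minimization over $t$ is a ridge regression. Let $\hat t(q)$ be its solution and put $\tilde t_i=R_i^\top(t_i-\hat t_i(q))$. Stack the $R_i$ into $R\in\mathbb R^{3n\times3}$. Then

$$U=\bar U(q)+U_\perp(\tilde t),\qquad \bar U=\text{const}+\operatorname{tr}(R^\top\mathcal QR), \tag{2}$$

where $\mathcal Q$ is symmetric and $U_\perp\ge|\tilde t|^2/(2\sigma_p^2)$ is a fixed quadratic form. The translations contribute

$$\mathcal Q_t=\tfrac1{2\sigma^2}\mathsf T^\top(I+\sigma_p^2\sigma^{-2}\mathsf J\mathsf J^\top)^{-1}\mathsf T$$

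to $\mathcal Q$. Here $\mathsf J$ is the edge–vertex incidence matrix, and row $(i,j)$ of $\mathsf T$ contains $t_{ij}^\top$ in block $j$.

**Definition 1.** A *$\kappa$-reference* consists of $R^\circ\in SO(3)^n$, a matrix $D=\operatorname{diag}(d_iI_3)\succ0$, and a symmetric $S$ with $SR^\circ=0$, such that the remaining $3n-3$ eigenvalues of $D^{-1/2}SD^{-1/2}$ lie in $[1,\kappa]$. Its *defect* is

$$\mathcal D=\bar d\varrho^2,\qquad \bar d=\sum_id_i,\qquad \varrho=\min_\Lambda\big\|D^{-1/2}(\mathcal Q-S-\Lambda)D^{-1/2}\big\|,$$

where $\Lambda$ ranges over symmetric block-diagonal matrices with $3\times3$ blocks.

Every pose graph has references, and the algorithm does not need to know one. When $\mathcal D=0$, the matrix $S$ is the usual dual certificate [11].

## 4 Tempered Geodesic Monte Carlo at Every Temperature

**Connection between sampling and optimization:** A chain can have low energy long before it mixes, an idea developed in [12, 13]. We use it in the following form. Let $\pi_\theta\propto e^{-U/\theta}$. Suppose $V$ is continuous, bounded below, and satisfies

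$$\int Vf^2\,d\pi_\theta\le\theta\int|\nabla f|^2d\pi_\theta\qquad\text{for all }f\in C_c^\infty(\mathcal X). \tag{3}$$

Let $W$ be a Brownian motion, let $b$ be adapted, and let $Y$ solve the Stratonovich equation

$$Y^{-1}\circ dY=(-\nabla U(Y)+b_s)\,ds+\sqrt{2\theta}\,dW. \tag{4}$$

Write $\mathbb P_\pi$ for the stationary path law on $[0,T]$ when $b=0$. That diffusion does not explode, since its translation drift grows linearly. We use two standard facts.

- By the Feynman–Kac bound [14], (3) implies $\mathbb E_{\mathbb P_\pi}\exp\int_0^TV\le1$. Unbounded $V$ is handled by monotone convergence.
- By Girsanov's entropy bound [15], $\mathrm{KL}(\mathrm{Law}\,Y\,|\,\mathbb P_\pi)$ is at most the right side of (5) below.

The variational formula for relative entropy therefore gives

$$\mathbb E\int_0^TV(Y_s)\,ds\le \mathrm{KL}(\mathrm{Law}\,Y_0\,|\,\pi_\theta)+\frac1{4\theta}\,\mathbb E\int_0^T|b_s|^2ds. \tag{5}$$

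**Numerical integration:** With friction $c$, the BOA scheme of [1] reads

$$\omega_{k+1}=e^{-ch}\omega_k-h\nabla U(x_k)+\sqrt{2ch/\beta}\,\xi_k,\qquad x_{k+1}=x_k\exp(h\omega_{k+1}),$$

where the $\xi_k$ are independent standard Gaussian vectors. The appendix of [1] prints the noise without the factor $\sqrt h$, which amounts to renaming $\beta$. We take $\omega_0=0$ and any $x_0$. The effective friction and temperature are

$$\bar c=\frac{1-e^{-ch}}h,\qquad \theta=\frac{c}{\bar c\beta}.$$

They satisfy $\frac12\min(c,1/h)\le\bar c\le\min(c,1/h)$ and $1/\beta\le\theta\le(1+ch)/\beta$.

**Theoretical analysis:** Let $K\ge2$ be an upper bound for $n$, $\sigma^{-1}$, $\sigma_p^{\pm1}$, $\theta$, all $|t_{ij}|$ and $\|\phi_{ij}\|$, and the norm of the initial translation. Fix $\kappa\in[1,3/2)$. The constants $C$ and $p$ below depend only on $\kappa$.

**Theorem 1.** *Take any pose graph, any $\kappa$-reference and any $\beta>0$. If $\bar c\ge K^p(1+\beta^2)$, then for all $N\ge1$,*

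$$\mathbb E\hat U_N-U^\star\le \frac{K^p\,\bar c\,\beta}{Nh}+C\,\frac{n(1+ch)}\beta+C\mathcal D .$$

On a bounded range of $\beta$, this gives (1) for every pose graph at large friction, without the three assumptions of [1]. The order $n/\beta$ is optimal in the following sense: by (2), even an exact sample from $\pi_{1/\beta}$ has mean error at least $3n/(2\beta)$.

**Theorem 2.** *Suppose some $\kappa$-reference has $\mathcal D=0$ and all $d_i\ge1/K$. If $\bar c\ge K^p$ and $\theta\le\bar c^{-p}$, then for all $N,k\ge1$,*

$$\mathbb E\hat U_N-U^\star\le\frac{\bar c^{\,p}\log^2\beta}{Nh}+(3n+2)\,\theta,$$

$$\mathbb EU(x_k)-U^\star\le\bar c^{\,p}\Big[\exp\Big(-\frac{kh}{\bar c^{\,p}\log^2\beta}\Big)+\theta\log^2\beta\Big].$$

**Corollary 1.** *Assume a reference as in Theorem 2. There is $p'=p'(\kappa)$ such that, for every $\beta\ge1$, some choice $c=1/h\le K^{p'}$ gives*

$$\mathbb E\hat U_N-U^\star\le \frac{K^{p'}\log^2(2+\beta)}N+\frac{Cn}\beta .$$

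*Proof.* Here $\theta\le2/\beta$. If $\beta\ge2(2K^p)^p$, apply Theorem 2 with $c=2K^p$. Otherwise apply Theorem 1 with $c=2K^p(1+\beta^2)$. ∎

*Sketch of the proofs.* We construct an auxiliary diffusion operator that decreases $\bar U$ at a constant relative rate and distorts log-volume at rate $O(n)$. Integration by parts turns this into (3) at every temperature. We then build a solution of (4) that follows the BOA iterates, and apply (5). For Theorem 2 we add a saddle-escape estimate and a virial inequality. The full proofs are in the appendix.

## 5 Examples

In this section the graph is simple and all edges have the same isotropic concentration $\lambda$. Let $\lambda_G$ be the largest modulus of a nontrivial eigenvalue of the normalized adjacency matrix.

**Proposition 1.** *(a) At a critical point of $U$, suppose that at every vertex the average over incident edges of*

$$2\|R_{ij}-R_jR_i^\top\|+\frac{4|t_{ij}|(|t_{ij}|+|r_{ij}|)}{\lambda\sigma^2}$$

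*is at most $\eta$, where $\lambda_G+\eta<1/5$. Then there is a reference with $\mathcal D=0$, $d_i\ge\lambda/10$ and $\kappa=\frac{1+\lambda_G+\eta}{1-\lambda_G-\eta}<\frac32$.*

*(b) On the complete graph with $t_{ij}=0$, draw the rotation measurements independently from the Bingham model, with any $\lambda>0$. With probability at least $1-e^{-n}$, there is a $1$-reference with $\mathcal D\le C_0n$, where $C_0$ is absolute.*

Part (a) is a residual test in the spirit of [16], and it covers bounded-degree expanders. By part (b), TG-MCMC at $\beta=1$ reaches error $O(n)$, the order of the posterior's own error, at every noise level.

**Proposition 2.** *For every $\kappa>3/2$, there are a pose graph with a zero-defect $\kappa$-reference and a starting point with the following property. For all $c,h$ with $\bar c$ large enough, there is $b>0$ such that $\mathbb E\hat U_N-U^\star\ge b$ whenever $\beta\ge1/b$ and $N\le e^{b\beta}$.*

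## 6 Conclusion

On well-conditioned pose graphs, TG-MCMC reaches error $O(n/\beta)$ in polynomial time at every temperature. On other graphs the guarantee degrades by the defect. Our analysis needs polynomially large friction, exact gradients and a uniform rotation prior, and we have not optimized the exponents. Small friction remains open.

# Appendix

## A Conventions

Constants may change from line to line. A constant $C$ depends only on $\kappa$. A constant $B$ is at most a power of $K$, and $\bar B$ is at most a power of $\bar c$, with exponents depending only on $\kappa$.

The function $U-U^\star$ and its derivatives up to order three are bounded by $B(1+|t|^2)$. The same derivatives of $\hat t$ and $\bar U-U^\star$ are bounded by $B$.

Put $\epsilon=1-e^{-ch}$, $\alpha=\bar c^{-2}$, $\tau=\epsilon\alpha=h/\bar c$ and $u_k=\omega_k/\bar c$. The scheme becomes

$$u_{k+1}=(1-\epsilon)u_k-\tau\nabla U(x_k)+\sqrt{2\tau\theta}\,\xi_k,\qquad x_{k+1}=x_k\exp(\epsilon u_{k+1}).$$

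Split $u_k=w_k+\chi_k$, where $w_0=\chi_0=0$ and

$$w_{k+1}=(1-\epsilon)w_k-\tau\nabla U(x_k),\qquad \chi_{k+1}=(1-\epsilon)\chi_k+\sqrt{2\tau\theta}\,\xi_k .$$

The coordinates of $\chi_k$ are independent centered Gaussians of variance at most $2\alpha\theta$. We impose finitely many conditions of the form $\alpha\le1/B$, all of which follow from $\bar c\ge K^p$.

## B Proof of Theorem 1

We need three intermediate results, proved in the next sections. Vector fields act as derivations.

**Lemma 1.** *There are smooth vector fields $v^0,\dots,v^m$ on $(\mathbb S^3)^n$, with $m\le C$, such that $\mathcal A=v^0+\sum_{l\ge1}(v^l)^2$ satisfies*

$$\mathcal A\bar U\le-(\bar U-U^\star)/C+C\mathcal D .$$

*Moreover, all $|v^l|^2$, $|\operatorname{div}v^0|$, and $|v^l(\operatorname{div}v^l)|$ for $l\ge1$ are at most $Cn$.*

**Lemma 2.** *Inequality (3) holds for $V=\big(U-U^\star-C(n\theta+\mathcal D)\big)/B$.*

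**Lemma 3.** *There is a solution of (4) with $\mathrm{KL}(\mathrm{Law}\,Y_0|\pi_\theta)\le B/\theta$ such that, for $k=\lfloor s/\tau\rfloor$,*

$$\|b_s\|_2+\|U(Y_s)-U(x_{k+1})\|_1\le B\big(\sqrt\alpha+\mathbf 1_{s\le1}\big).$$

*Proof of Theorem 1.* Insert Lemmas 2 and 3 into (5) with $T=N\tau$. Since $\theta\le K$,

$$\mathbb E\hat U_N-U^\star\le C(n\theta+\mathcal D)+\frac B\theta\Big(\frac{\bar c}{Nh}+\frac1{\bar c}\Big).$$

Finally, $1/\theta\le\beta$, and the hypothesis on $\bar c$ gives $B\beta/\bar c\le1/\beta$. ∎

## C Proof of Lemma 1

Testing a Hessian along random tangent directions is a standard device [8, 17]. Here the directions must also depend smoothly on the configuration.

Replace $q_i$ by $\bar q_i^\circ q_i$, where $R(q_i^\circ)=R_i^\circ$. This is an isometry. Let $\langle\cdot\rangle$ and $\operatorname{Var}$ denote mean and variance over $i$, with weights $d_i/\bar d$. Put

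$$Q_i=q_iq_i^\top-I/4,\quad P_i=I-q_iq_i^\top,\quad \Sigma=\langle qq^\top\rangle,\quad s=\operatorname{tr}\Sigma^2,\quad s_3=\operatorname{tr}\Sigma^3 .$$

Then $s\ge1/4$, $s_3\ge s^2$ and $\operatorname{Var}Q=1-s$. By Definition 1,

$$\bar U=\text{const}+4\bar d\,\big(\mathfrak s(Q,Q)+\mathfrak n(Q,Q)\big),$$

with symmetric bilinear forms satisfying

$$\operatorname{Var}Z\le\mathfrak s(Z,Z)\le\kappa\operatorname{Var}Z,\qquad |\mathfrak n(Z,Z')|^2\le\varrho^2\langle|Z|^2\rangle\langle|Z'|^2\rangle .$$

Constants lie in the kernel of $\mathfrak s$. Write $f=\mathfrak s(Q,Q)$, so that $f\ge1-s$.

**Random directions.** Let $\mathsf G$ be the traceless part of a $4\times4$ GOE matrix with off-diagonal variance one. For a unit vector $y$, the covariance of $\mathsf Gy$ is $I+\frac12yy^\top$. Given $a\succ0$ with $\operatorname{tr}a^2=1$, set

$$y_i=\frac{aq_i}{|aq_i|},\qquad v_i=P_i\Sigma\big(I+\tfrac12y_iy_i^\top\big)^{-1/2}\mathsf Gy_i,\qquad \dot Q_i=v_iq_i^\top+q_iv_i^\top .$$

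For every such $a$,

$$\mathbb Ev_iv_i^\top=P_i\Sigma^2P_i,\qquad \mathbb E\langle|\dot Q|^2\rangle=2(s-s_3)\le2(1-s). \tag{6}$$

Fix a matrix $\Sigma_0\succeq0$ of trace one. In a suitable basis it is $\operatorname{diag}(\mu_1\ge\dots\ge\mu_4)$. Take $a=\operatorname{diag}(a_1\ge\dots\ge a_4)$. Then

$$\mathbb E\operatorname{tr}(\dot Q_i\,a\mathsf Ga)=2|aq_i|\Big[\operatorname{tr}(\Sigma P_ia)+\big(\sqrt{3/2}-1\big)\,y_i^\top\Sigma P_iay_i\Big]. \tag{7}$$

Replace $\Sigma$ by $\Sigma_0$ in (7), at a cost $O(|\Sigma-\Sigma_0|)$. Regard $(q_{ib}^2)_b$ as a probability vector. The number $|aq_i|^2y_i^\top\Sigma_0P_iay_i$ is the covariance of the decreasing sequences $\mu_ba_b$ and $a_b^2$, so it is nonnegative. Also,

$$|aq_i|\ge\sum_bq_{ib}^2a_b,\qquad \operatorname{tr}(\Sigma_0P_ia)=\sum_bq_{ib}^2\sum_{e\ne b}\mu_ea_e .$$

The inner sum increases with $b$. By Chebyshev's association inequality, the product of these two quantities is at least $\sum_bq_{ib}^2a_b\sum_{e\ne b}\mu_ea_e$. Averaging over $i$ gives

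$$\mathbb E\operatorname{tr}(\langle\dot Q\rangle a\mathsf Ga)\ge2\ell-O(|\Sigma-\Sigma_0|),\qquad \ell=\sum_{b\ne e}\mu_b\mu_ea_ba_e .$$

We have $\mathbb E|a\mathsf Ga|^2=1+\frac12\sum a_b^4$ and $\mathbb E(\operatorname{tr}a\mathsf Ga)^2=2\sum a_b^4-\frac12$. So the traceless part of $a\mathsf Ga$ has mean square $9/8$. Since $\langle\dot Q\rangle$ is traceless, Cauchy–Schwarz yields

$$\mathbb E\operatorname{Var}\dot Q\le2(s-s_3)-\tfrac{32}9\ell^2+O(|\Sigma-\Sigma_0|).$$

With $a$ from Lemma 6, the right side at $\Sigma=\Sigma_0$ is at most $\frac43s(1-s)$. Fix $\kappa'\in(\kappa,3/2)$. If $\operatorname{tr}\Sigma_0^2\le0.9$, perturb $a$ to be positive definite. For $\Sigma$ in a neighbourhood of $\Sigma_0$, we then have

$$\mathbb E\operatorname{Var}\dot Q\le\tfrac2{\kappa'}\,s(1-s). \tag{8}$$

On $\{s>0.9\}$, (8) holds for every $a$, by (6) and Lemma 6.

Take a finite subcover of the compact set of possible $\Sigma$, and subordinate smooth functions with $\sum_j\varphi_j^2=1$. Multiply the corresponding fields by $\varphi_j(\Sigma)$ and add them, using independent copies of $\mathsf G$. The resulting field $v$ satisfies (6) and (8) everywhere. It is a standard Gaussian combination of fields $v^1,\dots,v^m$. Each $v^l_i$ is a smooth function of $(q_i,\Sigma)$, and these functions and $m$ depend only on $\kappa$.

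**The operator.** Put $z_i=P_i\Sigma^2q_i$ and $v^0=2z-\sum_{l\ge1}\nabla_{v^l}v^l$. Then

$$\mathcal A\phi=\mathbb E\operatorname{Hess}\phi[v,v]+2z\phi .$$

Along a geodesic, $\ddot Q_i=2v_iv_i^\top-2|v_i|^2q_iq_i^\top$. Hence (6) gives $\mathcal AQ_i=2(\Sigma^2-sq_iq_i^\top)$, which is $-2sQ_i$ plus a term independent of $i$. By (8),

$$\mathcal Af=2\,\mathbb E\,\mathfrak s(\dot Q,\dot Q)-4sf\le-(1-\kappa/\kappa')f. \tag{9}$$

We also have $\langle|z|^2\rangle\le1-s$ and $\langle|\mathcal AQ|^2\rangle\le8(1-s)$. Together with (6), the latter gives $|\mathcal A\,\mathfrak n(Q,Q)|\le10\varrho\sqrt f$.

By invariance under a common rotation, $\mathfrak n(Q,Q)$ takes a single value $n_0$ on configurations with all $Q_i$ equal. A top eigenvector of $\Sigma$ gives such a configuration at mean-square distance $2(1-\|\Sigma\|)\le2f$ from $Q$. Thus $|\mathfrak n(Q,Q)-n_0|\le3\varrho\sqrt f$, and therefore

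$$\bar U-U^\star\le4\bar d\,(2f+5\varrho^2).$$

With (9) and Young's inequality, this proves the bound on $\mathcal A\bar U$.

**Divergences.** Let $l\ge1$. The quantities $\Sigma$ and $v^l\Sigma$ are bounded by $C$, and their derivatives in $q_i$ are bounded by $Cd_i/\bar d$. For fixed smooth functions $\phi_1,\phi_2$,

$$\operatorname{div}v^l=\sum_i\big[\phi_1(q_i,\Sigma)+(d_i/\bar d)\,\phi_2(q_i,\Sigma)\big].$$

Hence $|v^l(\operatorname{div}v^l)|\le Cn$. Finally, $v^0_i$ is a fixed smooth function of $q_i$, $\Sigma$ and the $v^l\Sigma$. It is therefore bounded, and $|\operatorname{div}v^0|\le Cn$. ∎

## D Proof of Lemma 2

We integrate by parts as in Mermin's argument [18]. Let $\bar\pi\propto e^{-\bar U/\theta}$. For a vector field $v$, put $\Phi=v\bar U-\theta\operatorname{div}v$. Then $\int\Phi\phi\,d\bar\pi=\theta\int v\phi\,d\bar\pi$ for smooth $\phi$. The choice $\phi=f^2\Phi$ gives

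$$-\theta\int f^2\,v\Phi\,d\bar\pi=\int\big(2\theta f\Phi\,vf-f^2\Phi^2\big)d\bar\pi\le\theta^2\int(vf)^2d\bar\pi .$$

Apply this to $v^1,\dots,v^m$, and use $\phi=f^2$ for $v^0$. Summing and using Lemma 1,

$$\int\big(\bar U-U^\star-b_0\big)f^2d\bar\pi\le Cn\theta\int|\nabla f|^2d\bar\pi,\qquad b_0=C(n\theta+\mathcal D). \tag{10}$$

The map $(q,t)\mapsto(q,\tilde t)$ preserves volume and makes $\pi_\theta$ the product of $\bar\pi$ and a Gaussian. Gaussian integration by parts gives

$$\int(2U_\perp-3n\theta)f^2d\pi_\theta=2\theta\int f\,\tilde t\cdot\nabla_{\tilde t}f\,d\pi_\theta\le\int\big(U_\perp f^2+B\theta^2|\nabla f|^2\big)d\pi_\theta. \tag{11}$$

Let $\Omega=\{U_\perp\le\max\bar U-U^\star\}$. On $\Omega$ we have $|\tilde t|\le B$, so the $q$-gradient of $f$ at fixed $\tilde t$ is at most $B|\nabla f|$. Pointwise,

$$U-U^\star-b_0-6n\theta\le\mathbf 1_\Omega(\bar U-U^\star-b_0)+2(U_\perp-3n\theta).$$

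Integrate this against $f^2\pi_\theta$. Bound the first term by (10) for each fixed $\tilde t$, and the second by (11). ∎

## E Proof of Lemma 3

Realize $\sqrt\tau\,\xi_k$ as the increments of $W$. For $s\in[k\tau,(k+1)\tau]$, let

$$u(s)=(1-\epsilon)u_k-(s-k\tau)\nabla U(x_k)+\sqrt{2\theta}\,(W_s-W_{k\tau}),\qquad y_s=x_k\exp u(s).$$

The path $y$ is continuous, because $x_k\exp u_{k+1}=x_{k+1}\exp((1-\epsilon)u_{k+1})$. Define $Z$ by $Z_0=x_0$ and

$$Z^{-1}\circ dZ=-\nabla U(x_k)\,ds+\sqrt{2\theta}\,dW .$$

Put $M=yZ^{-1}$. Its translation components vanish. In each quaternion component, Itô's formula gives $d\bar Z=(-du-3\theta\,ds)\bar Z$. At $u=0$, the three terms of $d(e^u\bar Z)$ sum to

$$\big[(du-3\theta\,ds)+(-du-3\theta\,ds)+6\theta\,ds\big]\bar Z=0 .$$

The quaternion exponential has bounded derivatives on $\mathbb R^3$. So $M$ has drift at most $B|u|(1+|\nabla U(x_k)|)$ and diffusion coefficient at most $B|u|$. Lemma 7 and the Burkholder–Davis–Gundy inequality give

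$$\|\operatorname{dist}(M_s,M_{s'})\|_4\le B\sqrt\alpha\qquad\text{for }|s-s'|\le2. \tag{12}$$

Let $\Gamma_0$ be uniform on the unit ball about the identity, independent of $W$. On $[j,j+1]$, let $\Gamma$ follow a minimizing geodesic at constant speed from $\Gamma_j$ to $\Gamma_{j+1}:=M_j$. This path is adapted. By bi-invariance, $Y=\Gamma Z$ solves (4) with

$$|b_s|\le|\nabla U(Y_s)-\nabla U(x_k)|+|\dot\Gamma_s|,\qquad \operatorname{dist}(Y_s,x_k)\le\operatorname{dist}(\Gamma_s,M_s)+|u(s)| .$$

By (12), both $|\dot\Gamma_s|$ and this distance have $L^4$ norm at most $B(\sqrt\alpha+\mathbf 1_{s\le1})$. Lemma 7, the derivative bounds on $U$ and Hölder's inequality give the stated estimate.

Finally, $Y_0$ has density at most $e^B$, we have $U(Y_0)-U^\star\le B$, and $\int e^{-(U-U^\star)/\theta}\le e^B$. So the initial entropy is at most $B/\theta$. ∎

## F Proof of Theorem 2

Put $F=\alpha(U-U^\star)$, $g=\nabla F$ and $g_k=g(x_k)$. Enlarge $B_0$ in Lemma 7 so that $|\nabla U|\le1$ implies $|t|\le B_0$. Let $L=\alpha B$ be a Lipschitz constant of $g$ on $\{|t|\le B_0+1\}$.

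**Lemma 4.** *At every point, either $U-U^\star\le B|\nabla U|^2$, or else $U-U^\star\le B$ and $\operatorname{Hess}U$ has an eigenvalue at most $-1/B$.*

*Proof.* Since $\mathcal D=0$, Appendix C gives

$$\mathbb E\operatorname{Hess}\bar U[v,v]\le-(\bar U-U^\star)/C+2|z||\nabla\bar U|,\qquad \mathbb E|v|^2+|z|^2\le B(\bar U-U^\star).$$

This proves the alternative for $\bar U$.

We have $|t-\hat t|\le B|\nabla U|$, so $U_\perp\le B|\nabla U|^2$. The first alternative therefore holds whenever $|\nabla U|$ exceeds a chosen threshold $1/B$. Below the threshold, $|\nabla\bar U|\le B|\nabla U|$, and $\operatorname{Hess}U$ is within $B|\nabla U|$ of its value at $(q,\hat t)$. There, its quadratic form in the direction $(v,D\hat t[v])$ equals $\operatorname{Hess}\bar U[v,v]$. For a small enough threshold, the alternative passes to $U$. ∎

Let $r=1/\bar B\le\alpha$, to be fixed below. Call $x$ a *saddle* if the second alternative holds and $|g(x)|\le r$. At every other point, $F\le\bar B|g|^2$.

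**Lemma 5.** *Let $m=\lceil\bar B\log(1/\theta)/\epsilon\rceil$. If $x_k$ is a saddle, then $\epsilon\sum_{j=1}^m|u_{k+j}|>r$ with conditional probability at least $1/2$.*

*Proof.* We adapt the two-trajectory argument of [19]. Relabel time $k$ as $0$. Let $H=\operatorname{Hess}F(x_0)$, and let $\mathbf e$ be a unit eigenvector with eigenvalue at most $-\gamma$, where $\gamma=\alpha/B$. Put $m_0=\lceil1/\epsilon\rceil$ and

$$\Theta=m_0^{-1/2}\sum_{j<m_0}\mathbf e\cdot\xi_j\sim N(0,1).$$

Condition on the components of the noise orthogonal to $\Theta$. Suppose that two values $\Theta<\Theta'$ both give $\epsilon\sum|u_j|\le r$. It suffices to show $\Theta'-\Theta\le1$, since a set of diameter one has Gaussian measure below $1/2$.

The two noise terms differ by $\iota_j\mathbf e$, where $\iota_j\ge0$ vanishes for $j\ge m_0$ and $\bar\iota=\sum\iota_j\ge\sqrt{\alpha\theta}\,(\Theta'-\Theta)$. Write the trajectories as $x_0a_j$ and $x_0a_j'$. Both $a_j$ and $a_j'$ stay within $r$ of the identity. Put $\delta_j=\log(a_j'a_j^{-1})$ and $\nu_j=u_j'-u_j$. Then

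$$e^{\delta_{j+1}}=e^{\delta_j}\,a_je^{\epsilon u'_{j+1}}e^{-\epsilon u_{j+1}}a_j^{-1}.$$

The derivative of $g$ at $x_0$ is $H+O(|g(x_0)|)$. Taylor expansion therefore gives

$$\delta_{j+1}=\delta_j+\epsilon\nu_{j+1}+O(\epsilon r|\nu_{j+1}|),$$

$$\nu_{j+1}=(1-\epsilon)\nu_j-\epsilon H\delta_j+\iota_j\mathbf e+O(B\epsilon r|\delta_j|).$$

Choose $r$ with $Br\le L^2$, and put $y_j=\delta_j+(1-\epsilon)\nu_j$. We obtain

$$\begin{aligned}|y_{j+1}-(I-\epsilon H)y_j-\iota_j\mathbf e|&\le\epsilon\big(2L|\nu_j|+L^2|y_j|+L^2\iota_j\big),\\ |\nu_{j+1}|&\le(1-\epsilon/2)|\nu_j|+2\epsilon L|y_j|+\iota_j.\end{aligned}\tag{13}$$

By pigeonhole, some $\gamma'\in[\gamma/2,\gamma]$ is at distance at least $\Delta=\gamma/(28n)$ from the spectrum of $-H$. Split $y=y^++y^-$ according to the eigenvalues of $-H$ above and below $\gamma'$. Define

$$J_j=|y_j^+|-|y_j^-|-8L|\nu_j| .$$

Since $\epsilon m_0\le2$, (13) gives $|y_j|+|\nu_j|=O(\bar\iota)$ for $j\le m_0$, and $y_{m_0}=\bar\iota\mathbf e+O(L\bar\iota)$. Hence $J_{m_0}\ge\bar\iota/2$. For $j\ge m_0$, (13) gives

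$$J_{j+1}-(1+\epsilon\gamma')J_j\ge\epsilon(\Delta-18L^2)|y_j|\ge0,$$

because $\Delta\ge\alpha/B$ and $L^2\le\alpha^2B$.

On the other hand, $\epsilon\sum|\nu_j|\le2r$. So $|\nu_j|\le2r$ for some $j\in(m-m_0,m]$, and then $J_j\le4r\le1$. Thus $\bar\iota\le2(1+\epsilon\gamma/2)^{-(m-2m_0)}\le\sqrt{\alpha\theta}$, by the choice of $m$. ∎

**Energy inequality.** Put $e_k=w_k+g_k$ and $\mathcal E_k=F(x_k)+2|e_k|^2$. Then

$$u_{k+1}+g_k=(1-\epsilon)e_k+\chi_{k+1},\qquad e_{k+1}=(1-\epsilon)e_k+g_{k+1}-g_k .$$

If $g$ is $L_k$-Lipschitz along step $k$, these identities imply

$$|e_{k+1}|^2\le(1-\epsilon)|e_k|^2+\epsilon L_k^2|u_{k+1}|^2,$$

$$F(x_{k+1})\le F(x_k)+\epsilon\Big(|e_k|^2+|\chi_{k+1}|^2-\tfrac12|g_k|^2-\tfrac{1-L_k}2|u_{k+1}|^2\Big).$$

Consequently,

$$\mathcal E_{k+1}\le\mathcal E_k-\epsilon\Big(\tfrac12|g_k|^2+|e_k|^2+\tfrac14|u_{k+1}|^2\Big)+\epsilon\Upsilon_k, \tag{14}$$

where $\Upsilon_k=|\chi_{k+1}|^2+4L_k^2|u_{k+1}|^2\mathbf 1_{L_k>1/4}$. In the notation of Lemma 7, the indicator is at most $\Xi_k^2+\Xi_{k+1}^2$. Hölder's inequality gives $\|\Upsilon_k\|_2\le B\theta$.

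**Last iterate.** Let $T=m\epsilon$, so that $T\le\bar B\log(1/\theta)\le\bar B\log\beta$. Call a time $j$ *bad* if $\frac12|g_j|^2+|e_j|^2<\mathcal E_j/\bar B$. For a large enough $\bar B$, at a bad time $x_j$ is a saddle and $\mathcal E_j\le3F(x_j)\le1$.

If $[k,k+m)$ contains no bad time, (14) contracts $\mathcal E$ by $1-\epsilon/\bar B$ at each step, up to the $\Upsilon$ terms. Otherwise, apply Lemma 5 at the first bad time $j$. With probability at least $1/2$, Cauchy–Schwarz shows that the next $m$ steps dissipate at least $r^2/(4T)\ge r^2\mathcal E_j/(4T)$. In both cases,

$$\mathcal E_{k+2m}\le\Big(1-\frac{\mathbf 1_A}{\bar BT}\Big)\mathcal E_k+\epsilon\sum_{j=k}^{k+2m-1}\Upsilon_j,$$

where the event $A$ has probability at least $1/2$ given the past at time $k$. Take $L^2$ norms, iterate, and use (14) between epochs. This gives

$$\|\mathcal E_k\|_2\le B e^{-k\epsilon/(\bar BT^2)}+\bar BT^2\theta. \tag{15}$$

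Since $\epsilon\ge h$, the second claim of Theorem 2 follows.

**Ergodic error.** Let $X_i=R_i^{\circ\top}R_i$, with unweighted mean $\bar X$. The minimizers form the manifold $\mathcal M=\{X_1=\dots=X_n,\ t=t^\star\}$. By Definition 1 and (2), $\operatorname{dist}(x,\mathcal M)^2\le\bar BF(x)$. Put

$$\psi=\tfrac n{16}(3-|\bar X|^2)+\tfrac12|t-t^\star|^2\ge0 .$$

Along a geodesic with rotational velocities $\omega_i$, we have $\ddot X_i=X_i\Omega_i^2$, where $\Omega_i$ is skew and $|\Omega_i|^2=8|\omega_i|^2$. Since $\|\bar X\|\le1$, it follows that $\operatorname{Hess}\psi\preceq I$ everywhere. On $\mathcal M$, this Hessian is the orthogonal projection onto the normal space.

Within distance one of $\mathcal M$, expansion about the nearest minimizer gives $\nabla\psi\cdot g=2F+O(\bar BF^{3/2})$ and $|g|^2\le2LF+\bar BF^{3/2}$. Elsewhere, $1+|t|^2\le\bar BF$. So, if $L\le1/(80n^2)$, we have everywhere

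$$\nabla\psi\cdot g-5n|g|^2\ge\big(2-\tfrac1{4n}\big)F-\bar BF^2. \tag{16}$$

Define

$$\Psi_k=\psi(x_k)+(1-\epsilon)\nabla\psi(x_k)\cdot u_k+\tfrac12(1-\epsilon)^2|u_k|^2 .$$

The bound $\operatorname{Hess}\psi\preceq I$ gives $\Psi_k\ge0$ and $\Psi_{k+1}\le\psi(x_k)+\nabla\psi(x_k)\cdot u_{k+1}+\frac12|u_{k+1}|^2$. Therefore

$$\mathbb E(\Psi_{k+1}-\Psi_k)\le\epsilon\,\mathbb E\Big[-\nabla\psi(x_k)\cdot g_k+|u_k||g_k|+\tfrac12|g_k|^2+6n\alpha\theta\Big].$$

We bound the cross term by

$$|u_k||g_k|\le\tfrac12|w_k|^2+\tfrac1{12n}|\chi_k|^2+(3n+\tfrac12)|g_k|^2 .$$

Here $\mathbb E|\chi_k|^2\le12n\alpha\theta$. Also $\sum_{k\le N}|w_k|^2\le\sum_{k\le N}|g_k|^2$, because $|w_{k+1}|^2\le(1-\epsilon)|w_k|^2+\epsilon|g_k|^2$. Summing over $k$ and using (16),

$$\big(2-\tfrac1{4n}\big)\sum_{k=0}^N\mathbb EF(x_k)\le\frac B\epsilon+(N+1)(6n+1)\alpha\theta+\bar B\sum_{k=0}^N\mathbb EF(x_k)^2 .$$

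By (15), the last term is at most $\bar BT^2/\epsilon+\bar B(N+1)T^4\theta^2$. The hypothesis $\theta\le\bar c^{-p}$ gives $\bar BT^4\theta^2\le\alpha\theta$. Since $6n+1\le(3n+1)(2-\frac1{4n})$, dividing by $N\alpha$ proves the first claim. ∎

## G Proofs of the Propositions

**Proposition 1(a).** At a critical point, the blocks $\Lambda_i=(\mathcal QR)_iR_i^\top$ are symmetric, and $S=\mathcal Q-\Lambda$ annihilates $R$. Conjugate $S$ by $\operatorname{diag}(R_i)$ and compare it with $\lambda/8$ times the graph Laplacian tensored with $I_3$. There are three differences.

- Each rotation measurement changes its diagonal and off-diagonal blocks by at most $\frac\lambda8\|R_{ij}-R_jR_i^\top\|$.
- We have $0\preceq\mathcal Q_t\preceq\mathsf T^\top\mathsf T/(2\sigma^2)$. The upper bound is block diagonal, and block $j$ has norm at most $\sum_i|t_{ij}|^2/(2\sigma^2)$.
- The translations contribute at most $\sum_i|t_{ij}||r_{ij}|/(2\sigma^2)$ to $\|\Lambda_j\|$.

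Normalize by the weights $\lambda\deg(i)/8$. By the Schur test, the total difference has norm at most $\eta$. Weyl's inequality gives the claim, with $d_i=(1-\lambda_G-\eta)\lambda\deg(i)/8$. ∎

**Proposition 1(b).** Let $R^\circ$ be the true rotations. Take $\mathcal Q=-\frac\lambda8\mathsf C$, where $\mathsf C_{ji}=\mathsf C_{ij}^\top=R_{ij}$ and the diagonal blocks vanish. The noise quaternion has density proportional to $e^{\lambda q_1^2}$. Hence $\mathbb ER_{ij}=mR_j^\circ R_i^{\circ\top}$ with $m\asymp\min(1,\lambda)$. The centered entries of $R_{ij}$ have sub-Gaussian norm $O(\min(1,\lambda^{-1/2}))$.

An $n\times n$ matrix with independent centered entries of sub-Gaussian norm at most $\varsigma$ has norm $O(\varsigma(\sqrt n+y))$ with probability at least $1-2e^{-y^2}$ [20, Theorem 4.4.5]. Apply this to each of the nine block coordinates of the upper triangle. With probability at least $1-e^{-n}$,

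$$\|\mathsf C-\mathbb E\mathsf C\|^2=O(n\min(1,1/\lambda)).$$

With $S=\frac{\lambda m}8(nI-R^\circ R^{\circ\top})$ and $d_i=\lambda mn/8$, we get $\mathcal D\le\lambda\|\mathsf C-\mathbb E\mathsf C\|^2/(8m)=O(n)$. ∎

**Proposition 2.** We realize the twisted states of [8, 9] as a pose graph. The value $3/2$ is the unrelaxed three-dimensional case of the threshold conjectured by Ling [8].

Let $\mathbb T\subset SO(3)$ be the tetrahedral group. Choose integers $k_1>k_2$, a prime $P\ge k_1+k_2$, and disjoint sets of $k_1$ and $k_2$ directions in $\mathbb F_P^2$. The vertices are the pairs $i=(X_i,a_i)\in\mathbb T\times\mathbb F_P^2$. Join $i$ and $j$ when $a_i-a_j\ne0$ has one of the chosen directions. Set $R_{ij}=I$ for the first set, $R_{ij}=X_jX_i^\top$ for the second, and $t_{ij}=0$.

The graph on $\mathbb F_P^2$ defined by $k$ directions has degree $k(P-1)$, and its other eigenvalues are $P-k$ and $-k$. So, for a suitable $\lambda$,

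$$\bar U=\text{const}-\operatorname{tr}R^\top(\Pi_1+\rho\Pi_2+\mathsf N)R,\qquad \rho=k_2/k_1,\quad\|\mathsf N\|\le\nu:=2/k_1 .$$

Here $\Pi_1$ and $\Pi_2$ project onto the column spaces of the all-identity configuration and of $X$. They are mutually orthogonal and are annihilated by $\mathsf N$. Choose $k_1,k_2$ with $\rho>\frac13+\nu$ and $(1+\nu)/(1-\rho)\le\kappa$. Then $S=I-\Pi_1-\rho\Pi_2-\mathsf N$, with $d_i=1-\rho$, is a zero-defect $\kappa$-reference.

The configuration $X$ is critical, with excess energy $3n(1-\rho)$. Let $\dot X$ be tangent at $X$ and orthogonal to the orbit of common rotations. Then $\Pi_2\dot X=0$. By Schur orthogonality, the tangent projections $A\mapsto\frac12(A-X_iA^\top X_i)$ average to $A/3$. Hence $|\Pi_1\dot X|^2\le|\dot X|^2/3$, and the Hessian is at least $2(\rho-\frac13-\nu)|\dot X|^2$.

Thus the orbit $\mathcal O$ of $(X,0)$ is a nondegenerate manifold of local minima. Near it, $F-F(\mathcal O)\asymp|g|^2\asymp\operatorname{dist}(\cdot,\mathcal O)^2$. Start on $\mathcal O$ and fix a small $\iota>0$. While $|\chi_k|\le\iota$, (14) shows by induction that $\mathcal E_k-F(\mathcal O)=O(\iota^2)$ and that every step has length $O(\iota)$. The chain therefore stays near $\mathcal O$. Finally,

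$$\mathbb P\big(\max_{k\le N}|\chi_k|>\iota\big)\le2^{3n}Ne^{-\iota^2/(8\alpha\theta)},$$

and $\theta$ is proportional to $1/\beta$. ∎

## H Technical Results

**Lemma 6.** *Let $\mu_1\ge\dots\ge\mu_4\ge0$ sum to one, and put $s=\sum\mu_b^2$ and $s_3=\sum\mu_b^3$. There is a unit vector with $a_1\ge\dots\ge a_4\ge0$ for which $\ell=\sum_{b\ne e}\mu_b\mu_ea_ba_e$ satisfies*

$$\tfrac{16}3\ell^2\ge s+2s^2-3s_3 .$$

*If $s>0.9$, the right side is nonpositive.*

*Proof.* First suppose $s\le1/2$, and take $a_b=\sqrt{\mu_b}$. Put

$$V_1=\sum_{b<e}\mu_b\mu_e(\mu_b-\mu_e)^2=s_3-s^2,\qquad V_2=\sum_{b<e}\mu_b\mu_e(\sqrt{\mu_b}-\sqrt{\mu_e})^2 .$$

Then $\ell=s-s^2-V_1-V_2$. Since $(\sqrt{\mu_b}+\sqrt{\mu_e})^2\ge4\sqrt{\mu_b\mu_e}$,

$$2V_2-V_1\le\sum_{b<e}\big(\tfrac12\sqrt{\mu_b\mu_e}-\mu_b\mu_e\big)(\mu_b-\mu_e)^2\le\frac{4s-1}{16}.$$

Using $\frac{16}3\ell^2\ge2\ell-\frac3{16}$, the difference between the two sides of the claim is at least

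$$s-s^2-\tfrac3{16}+V_1-2V_2\ge(s-\tfrac14)(\tfrac12-s)\ge0 .$$

Now suppose $1/2<s<1$; the case $s=1$ is trivial. Put $x=\mu_1\ge s$ and $w=s-x^2>0$. Cauchy–Schwarz gives $s_3\ge x^3+w^2/(1-x)$, so

$$3s_3-s-2s^2\ge x^2(1-x)(2x-1)-(1+4x^2)w+\frac{1+2x}{1-x}w^2. \tag{17}$$

For $x>0.9$ this is nonnegative, because $w\le(1-x)^2$.

In general, take $a_1=1/\sqrt2$ and $a_b=\mu_b/\sqrt{2w}$ for $b\ge2$. Then $\ell^2\ge x^2w$. Adding $\frac{16}3x^2w$ to (17) turns the middle term into $-(1-\frac43x^2)w\ge-\frac23w$. If $x^2\le1/3$, then $w>1/6$, and the last term is at least $4w^2\ge\frac23w$. If $x^2\ge1/3$, the outer terms sum to at least $2xw\sqrt{4x^2-1}\ge\frac23w$. ∎

**Lemma 7.** *Let $t_k$ be the translation part of $x_k$. There are $B_0\le B$ and random variables $\Xi_k\ge0$ such that, for each fixed $r\ge1$ and uniformly in $k$,*

$$|t_k|\le B_0+\Xi_k,\qquad \|\Xi_k\|_r\le B\sqrt\theta,\qquad\|u_k\|_r\le B\sqrt\alpha .$$

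*Proof.* We have $\nabla_tU=A(q)t-b(q)$, where $mI\preceq A\preceq L_0I$, $m=\sigma_p^{-2}$, and $L_0,|b|\le B$. A superscript $t$ denotes translation components. Define $\upsilon_0=0$ and

$$\upsilon_{k+1}=(1-\tau)\upsilon_k+\sqrt{2\tau\theta}\,\xi_k^t .$$

Its coordinates have variance at most $2\theta$. The variable $o_k=t_k+(1-\epsilon)u_k^t-\upsilon_k$ satisfies

$$o_{k+1}=o_k-\tau\nabla_tU(x_k)+\tau\upsilon_k,\qquad |t_k-o_k|\le|w_k^t|+|\chi_k|+|\upsilon_k| .$$

With $\zeta_k=B(1+|\chi_k|+|\upsilon_k|)$, it follows that

$$|o_{k+1}|\le(1-\tau m)|o_k|+\tau L_0|w_k^t|+\tau\zeta_k,$$

$$|w_{k+1}^t|\le(1-\epsilon+\tau L_0)|w_k^t|+\tau L_0|o_k|+\tau\zeta_k .$$

Since $\tau/\epsilon=\alpha\le1/B$, the quantity $\mathcal Z_k=|o_k|+\frac m{2L_0}|w_k^t|$ satisfies

$$\mathcal Z_{k+1}\le(1-\tau m/2)\mathcal Z_k+2\tau\zeta_k .$$

Iterating and applying Minkowski's inequality proves the first two claims. Finally, $w_k$ is a combination of the vectors $-\alpha\nabla U(x_j)$ with nonnegative weights of total mass at most one. So $\|w_k\|_r\le B\alpha$, while $\|\chi_k\|_r\le B\sqrt\alpha$. ∎
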